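\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rowsp}{rowsp}

\title{A short proof of the hypoellipticity criteria\\ for testing and detection problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov chain with $n+1$ states is observed through the drift of a $k$-dimensional Brownian motion, with distinct states producing distinct drifts. For $k<n$ the generator of the posterior is degenerate. Bayraktar and Wang gave criteria for H\"ormander's condition in the interior of the simplex: a characterization when the chain does not move (testing), and two criteria when it does (detection). We derive all three from one short lemma. In log-likelihood coordinates the diffusion fields are constant, and the part of the drift orthogonal to them is a sum of exponentials, whose terms are separated by a Vandermonde determinant. If every state that can be entered has an incoming jump whose change of drift is shared by no jump to another state, the lemma also gives the exact rank of the Lie algebra and decides H\"ormander's condition for the parabolic and joint operators.
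\end{abstract}

\section{Introduction}
\label{sec_intro}
We give a short proof of the criteria of Bayraktar and Wang \cite{BW} for hypoellipticity in sequential testing and quickest detection. In their model, a hidden Markov chain $\theta$ on $\{0,1,\dots,n\}$, with rate matrix $Q$, is observed through
\begin{equation}
\label{x_dynamics}
dX_t=\lambda_{\theta_t}\,dt+dW_t,\qquad X_0=0.
\end{equation}
Here $W$ is a $k$-dimensional Brownian motion independent of $\theta$, and the drifts $\lambda_0,\dots,\lambda_n\in\R^k$ are known and distinct. The conditional law of $\theta_t$ has $n$ degrees of freedom. If $k<n$, its generator is nowhere elliptic, and the question is whether H\"ormander's bracket condition \cite{H} holds.

The two-state testing and detection problems are classical; see \cite{S}. Caffarelli and Friedman \cite{CF} treat several hypotheses, mainly in the elliptic case $k=n$. Ernst, Mei and Peskir \cite{EMP} verify H\"ormander's condition in a problem where several coordinates acquire a drift at the same time. The interest of the condition for optimal stopping comes from results such as those of Peskir \cite{P}, which use it to obtain smoothness of value functions in the continuation region.

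The general model is studied in \cite{BW}. Theorem 4.4 there settles the case $Q=0$, and Theorem 4.8 and Proposition 4.10 give two criteria for $Q\neq0$. The proofs work with likelihood ratios. They rest on four lemmas about brackets, a closed formula for the mixed iterated brackets of the jump part of the drift, and a product of interpolation polynomials for each state.

Our contribution is to replace these steps by the identity \eqref{key} and Lemma \ref{lem_main}. We pass to logarithms and study a vector orthogonal to all the brackets. Orthogonality to the diffusion fields removes the only term of the drift that is not a constant or an exponential. The brackets we need are then ordinary derivatives of an exponential sum along a single line. The three results of \cite{BW} follow in a few lines each, as Theorem \ref{thm_testing}, Theorem \ref{thm_detection} and a special case of Proposition \ref{prop_rank}. That proposition and Theorem \ref{thm_four}(b) go somewhat further than \cite{BW}: they give necessary and sufficient conditions under hypothesis \eqref{P} on the jumps of the chain. We do not characterize H\"ormander's condition for arbitrary $Q$.

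The ingredients have precedents. Log-likelihood ratios are standard, and \cite[Section 5]{BW} already uses them to exhibit first integrals of the joint operators; part (ii) of our lemma is that argument. Our Vandermonde step is a dual, one-variable form of the interpolation in \cite{BW}. Separating the entries of a matrix by repeated brackets with a diagonal matrix is a familiar device in bilinear control; see Jurdjevic and Kupka \cite{JK} and Altafini \cite{A}. Changing variables before taking brackets is also standard; for a related detection problem, see Ernst and Peskir \cite{EP}. No result of these papers is used in our proofs.

Section \ref{sec_formulation} sets up the filter, and Section \ref{sec_change} derives the identity \eqref{key}. Section \ref{sec_hypo} proves the lemma and the testing and detection criteria. Section \ref{sec_joint} adds time and the observation to the state, and Section \ref{sec_examples} gives three examples.

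\section{Problem formulation}
\label{sec_formulation}
Write $\bar n=\{0,\dots,n\}$ and $[n]=\{1,\dots,n\}$. The matrix $Q=(q_{ij})_{i,j\in\bar n}$ has nonnegative off-diagonal entries and zero row sums. Let $\Pi^j_t$ be the conditional probability that $\theta_t=j$ given $(X_s)_{s\le t}$. The filtering equation \cite[Chapter 9]{LS} reads
\begin{equation}
\label{filter}
d\Pi^j_t=\sum_{i=0}^n q_{ij}\Pi^i_t\,dt+\Pi^j_t(\lambda_j-\bar\lambda_t)\cdot d\tilde W_t,
\qquad \bar\lambda_t=\sum_{i=0}^n\Pi^i_t\lambda_i,
\end{equation}
where $\tilde W_t=X_t-\int_0^t\bar\lambda_s\,ds$ is a Brownian motion. As in \cite{BW}, we work in the interior of the simplex, and $\calL_\phi$ denotes the generator of the likelihood ratios $\Phi^j=\Pi^j/\Pi^0$, $j\in[n]$, on $(0,\infty)^n$.

For an operator $D_0+\frac12\sum_{r=1}^kD_r^2$ built from smooth real vector fields, let $\Lie(z)$ be the span of the values at $z$ of $D_0,\dots,D_k$ and of all their iterated brackets. \emph{H\"ormander's condition} requires $\Lie(z)$ to be the whole space at every point $z$. It is invariant under diffeomorphisms. By \cite[Theorem 1.1]{H} it implies hypoellipticity: a distribution is smooth on every open set on which its image under the operator is smooth.

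\begin{assumption}
\label{ass}
No two of the drifts $\lambda_0,\dots,\lambda_n$ coincide.
\end{assumption}

This is our only standing assumption. In \cite{BW} it is also assumed that $k<n$ and that $\lambda_0$ is a vertex of the convex hull of the drifts.

Put $a_j=\lambda_j-\lambda_0$, so that $a_0=0$, and let $A=(a_1,\dots,a_n)\in\R^{k\times n}$. We write $i\to j$ if $q_{ij}>0$, and call this a \emph{jump} with \emph{gap} $a_i-a_j$. By Assumption \ref{ass}, every gap is nonzero. We denote by $N\subset\bar n$ the set of states at which no jump ends.

\section{A change of coordinates}
\label{sec_change}
Set $z_j=\log\phi_j$ for $j\in[n]$, and $z_0=0$. This is a diffeomorphism from $(0,\infty)^n$ onto $\R^n$. By \eqref{filter} and It\^o's formula,
\[
d\log\Pi^j_t=\Big(\sum_{i=0}^nq_{ij}\frac{\Pi^i_t}{\Pi^j_t}-\frac12\|\lambda_j-\bar\lambda_t\|^2\Big)dt+(\lambda_j-\bar\lambda_t)\cdot d\tilde W_t .
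\]
Subtracting the equation for $j=0$, we see that $Z^j=\log\Phi^j$ solves $dZ^j_t=b_j(Z_t)\,dt+a_j\cdot d\tilde W_t$, where
\begin{equation}
\label{drift}
b_j(z)=a_j\cdot\bar a(z)-\frac12\|a_j\|^2+\sum_{i=0}^nq_{ij}e^{z_i-z_j}-\sum_{i=0}^nq_{i0}e^{z_i}
\end{equation}
and $\bar a(z)=\sum_{i=0}^ne^{z_i}a_i\big/\sum_{i=0}^ne^{z_i}$ is $\bar\lambda-\lambda_0$ written as a function of $z$. Hence
\begin{equation}
\label{sos}
\calL_\phi=D_0+\frac12\sum_{r=1}^kD_r^2,\qquad
D_0=\sum_{j=1}^nb_j(z)\,\partial_{z_j},\qquad
D_r=\sum_{j=1}^na_{jr}\,\partial_{z_j}.
\end{equation}
Since $\partial_{z_j}=\phi_j\partial_{\phi_j}$, these are the vector fields of \cite{BW}, where our $D_0$ is called $D_0^J$. The diffusion fields $D_1,\dots,D_k$ are now constant: they are the rows of $A$.

For $\xi=(\xi_1,\dots,\xi_n)\in\R^n$ and $j\in\bar n$, define
\[
\xi_0=-(\xi_1+\dots+\xi_n),\qquad c_j=\tfrac12\|a_j\|^2-q_{jj}.
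\]
Multiply \eqref{drift} by $\xi_j$ and sum over $j\in[n]$. The last sum in \eqref{drift} supplies the terms with $j=0$, and we obtain
\begin{equation}
\label{key}
\xi\cdot b(z)=(A\xi)\cdot\bar a(z)+\sum_{i\to j}\xi_j\,q_{ij}\,e^{z_i-z_j}-\sum_{j=0}^n\xi_jc_j .
\end{equation}

\section{Hypoellipticity of $\calL_\phi$}
\label{sec_hypo}
Both cases rest on the following description of the vectors orthogonal to $\Lie(z)$.

\begin{lemma}
\label{lem_main}
Let $\xi,z\in\R^n$.
\begin{enumerate}
\item[(i)] If $\xi\perp\Lie(z)$, then
\begin{equation}
\label{linear}
A\xi=0,\qquad \sum_{j=0}^n\xi_jc_j=0,
\end{equation}
and, for every gap $w$,
\begin{equation}
\label{gamma}
\gamma_w:=\sum_{i\to j,\ a_i-a_j=w}\xi_j\,q_{ij}\,e^{z_i-z_j}=0 .
\end{equation}
\item[(ii)] If \eqref{linear} holds and $\xi_j=0$ for all $j\in\bar n\setminus N$, then $\xi\perp\Lie(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
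(i) Orthogonality to $D_1,\dots,D_k$ means that $A\xi=0$. Let $G$ consist of $0$ and the gaps, and put $\gamma_0=-\sum_{j=0}^n\xi_jc_j$. Choose $u\in\R^k$ outside finitely many hyperplanes, so that the numbers $w\cdot u$, $w\in G$, are distinct. Replacing $z$ by $z+sA^Tu$ adds $s\,a_i\cdot u$ to $z_i$ for each $i\in\bar n$, so \eqref{key} gives
\[
\xi\cdot b(z+sA^Tu)=\sum_{w\in G}\gamma_w\,e^{s\,w\cdot u},\qquad s\in\R .
\]
Bracketing with the constant field $\sum_ru_rD_r=A^Tu$ is differentiation in the direction $A^Tu$. Thus the value and all the $s$-derivatives of $b(z+sA^Tu)$ at $s=0$ lie in $\Lie(z)$, and
\[
\sum_{w\in G}\gamma_w\,(w\cdot u)^p=0,\qquad p=0,1,\dots,|G|-1 .
\]
This is a Vandermonde system with distinct nodes, so every $\gamma_w$ is zero.

(ii) By \eqref{key}, $\xi\cdot b$ vanishes identically. Therefore $D_0,\dots,D_k$ all annihilate the function $z\mapsto\xi\cdot z$, and so do their iterated brackets.
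\end{proof}

Part (i) uses only brackets of length at most $|G|$. So wherever we verify H\"ormander's condition, it holds with this finite order at all points.

\subsection{The testing case}
The first criterion is \cite[Theorem 4.4]{BW}.

\begin{theorem}
\label{thm_testing}
Let $Q=0$ and $v=(\|a_1\|^2,\dots,\|a_n\|^2)$. Then $\Lie(z)=\rowsp(A)+\R v$ for every $z$. In particular, H\"ormander's condition fails for $n>k+1$, and for $n=k+1$ it is equivalent to $\rank A=k$ and $v\notin\rowsp(A)$.
\end{theorem}

\begin{proof}
Here $N=\bar n$ and $c_j=\frac12\|a_j\|^2$. By Lemma \ref{lem_main}, $\xi\perp\Lie(z)$ if and only if $A\xi=0$ and $v\cdot\xi=0$. So $\Lie(z)$ is spanned by $v$ and the $k$ rows of $A$.
\end{proof}

\subsection{The detection case}
Call a jump $m\to i$ \emph{private} if every jump with the same gap also ends at $i$. Explicitly, for all $l,j\in\bar n$, the relations $q_{lj}>0$ and $a_l-a_j=a_m-a_i$ force $j=i$. In this language, \cite[Theorem 4.8]{BW} reads as follows.

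\begin{theorem}
\label{thm_detection}
If every state $i\in[n]$ is the endpoint of a private jump, then $\calL_\phi$ satisfies H\"ormander's condition on $(0,\infty)^n$.
\end{theorem}

\begin{proof}
Let $\xi\perp\Lie(z)$ and $i\in[n]$, and let $w$ be the gap of a private jump into $i$. All jumps with gap $w$ end at $i$, so $\gamma_w$ is $\xi_i$ times a positive number. By \eqref{gamma}, $\xi_i=0$. Hence $\xi=0$.
\end{proof}

\begin{remark}
We have let $j$ range over $\bar n$, as the proof in \cite{BW} does. If $\lambda_0$ is a vertex of the convex hull of the drifts, it suffices to impose the condition for $j\in[n]$. Indeed, \eqref{gamma} then gives $\xi_i=-\rho_i\xi_0$ with $\rho_i\ge0$ for each $i\in[n]$, so $\xi_1,\dots,\xi_n$ have a common sign. If $\xi\neq0$, the equation $A\xi=0$ would express $\lambda_0$ as a convex combination of the other drifts.
\end{remark}

The same argument gives the exact rank under the hypothesis
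\begin{equation}
\label{P}
\text{every state in $\bar n\setminus N$ is the endpoint of a private jump.}\tag{P}
\end{equation}
This holds, for instance, whenever different jumps have different gaps.

\begin{proposition}
\label{prop_rank}
Under \eqref{P}, for every $z$,
\[
\dim\Lie(z)=n-|N|+\rank\{(1,a_j,c_j):j\in N\}.
\]
In particular, if $Q\ne0$ and all jumps end at $0$, then $\dim\Lie(z)$ is the rank of the $n\times(k+2)$ matrix with rows $\big(1,\ a_j,\ q_{j0}+\frac12\|a_j\|^2\big)$, $j\in[n]$.
\end{proposition}

\begin{proof}
As in the last proof, $\xi\perp\Lie(z)$ forces $\xi_j=0$ for all $j\in\bar n\setminus N$. Given this, Lemma \ref{lem_main} shows that $\xi\perp\Lie(z)$ is equivalent to \eqref{linear}. Since $\sum_{j=0}^n\xi_j=0$, the map $\xi\mapsto(\xi_j)_{j\in N}$ identifies $\Lie(z)^\perp$ with the space of linear relations among the vectors $(1,a_j,c_j)$, $j\in N$. This proves the formula. In the special case every jump is private, $N=[n]$, and $q_{jj}=-q_{j0}$ for $j\in[n]$.
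\end{proof}

The special case is \cite[Proposition 4.10]{BW}.

\begin{remark}
Under \eqref{P}, and in particular when $Q=0$, H\"ormander's condition is also necessary for hypoellipticity. If it fails, some $\xi\neq0$ satisfies the hypotheses of Lemma \ref{lem_main}(ii). The indicator of $\{z:\xi\cdot z>0\}$ is then annihilated by $D_0,\dots,D_k$, so it is a discontinuous distributional solution of $\calL_\phi f=0$.
\end{remark}

\section{Parabolic and joint H\"ormander conditions}
\label{sec_joint}
Three more operators are considered in \cite{BW}: $-\partial_t+\calL_\phi$, the generator $\calL_{\phi,x}$ of $(\Phi,X)$, and $-\partial_t+\calL_{\phi,x}$. In the parabolic ones, $-\partial_t$ is counted as part of the drift field. Since $dX_t=\bar\lambda_t\,dt+d\tilde W_t$,
\[
\calL_{\phi,x}=D_0+(\lambda_0+\bar a(z))\cdot\nabla_x+\frac12\sum_{r=1}^k(D_r+\partial_{x_r})^2 .
\]
Put $\hat c_j=c_j+\lambda_0\cdot a_j$.

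\begin{theorem}
\label{thm_four}
\textup{(a)} Under the hypothesis of Theorem \ref{thm_detection}, all three operators satisfy H\"ormander's condition.

\textup{(b)} Under \eqref{P}, H\"ormander's condition holds
\begin{itemize}
\item for $-\partial_t+\calL_\phi$ if and only if the vectors $(1,a_j)$, $j\in N$, are linearly independent;
\item for $\calL_{\phi,x}$ if and only if the vectors $(1,\hat c_j)$, $j\in N$, are linearly independent;
\item for $-\partial_t+\calL_{\phi,x}$ if and only if $|N|\le1$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $(\tau,\xi,\eta)$ be a vector with components along $(t,z,x)$. We set $\tau=0$ if $t$ is not a variable of the operator, and $\eta=0$ if $x$ is not. This vector is orthogonal to the diffusion fields exactly when $\eta=-A\xi$. In that case the terms containing $\bar a$ cancel, and by \eqref{key} its inner product with the drift field is
\[
\sum_{i\to j}\xi_j\,q_{ij}\,e^{z_i-z_j}-\sum_{j=0}^n\xi_j\hat c_j-\tau .
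\]
The diffusion fields are still constant and have the same $z$-components as before. The proof of Lemma \ref{lem_main} therefore applies with $\gamma_0=-\tau-\sum_j\xi_j\hat c_j$, and with \eqref{linear} replaced by
\begin{equation}
\label{linear2}
\eta=-A\xi,\qquad \tau=-\sum_{j=0}^n\xi_j\hat c_j .
\end{equation}

In (a), a vector orthogonal to all brackets has $\xi=0$ by \eqref{gamma}, and then $\eta=0$ and $\tau=0$ by \eqref{linear2}. In (b), such vectors correspond bijectively to the families $(\xi_j)_{j\in N}$ with $\sum_j\xi_j=0$ that also satisfy $\sum_j\xi_ja_j=0$ if $x$ is absent, and $\sum_j\xi_j\hat c_j=0$ if $t$ is absent. Each listed condition says that the only such family is zero.
\end{proof}

Part (a), together with the cases $N=\bar n$ and $N=[n]$ of part (b), recovers the conclusions of \cite[Section 5]{BW} on H\"ormander's condition in the three regimes studied there.

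\section{Examples}
\label{sec_examples}
\begin{example}[One change, several possible new drifts]
Suppose that the jumps are exactly $0\to j$, $j\in[n]$, as in \cite{EMP}. Their gaps $-a_j$ are distinct, so all of them are private. By Theorems \ref{thm_detection} and \ref{thm_four}, all four operators satisfy H\"ormander's condition.
\end{example}

\begin{example}[Unknown drift before and after the change]
Let $k=1$ and $(\lambda_0,\lambda_1,\lambda_2,\lambda_3)=(0,1,2,4)$, and let the jumps be $0\to2$ and $1\to3$. Two states can be entered and two cannot, so neither detection criterion of \cite{BW} applies. The gaps are $-2$ and $-3$, so \eqref{P} holds with $N=\{0,1\}$. H\"ormander's condition holds for $\calL_\phi$ and $-\partial_t+\calL_\phi$. It holds for $\calL_{\phi,x}$ exactly when $q_{02}\neq q_{13}+\frac12$, and it fails for $-\partial_t+\calL_{\phi,x}$.
\end{example}

\begin{example}[Equal gaps]
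The word ``private'' cannot be deleted from Theorem \ref{thm_detection}. Let $k=1$, $n\ge3$ and $\lambda_j=j$, and let the only positive rates be $q_{j,j+1}=\frac12(n^2-j^2)$ for $0\le j<n$. Every state in $[n]$ can be entered. Since $c_j=n^2/2$ for all $j\in\bar n$, formula \eqref{drift} becomes
\[
D_0=\bar a\,D_1+U,\qquad U=\sum_{j=1}^nq_{j-1,j}\,e^{z_{j-1}-z_j}\,\partial_{z_j}.
\]
As $[D_1,U]=-U$, every bracket is a combination of $D_1$ and $U$ with smooth coefficients. Thus $\dim\Lie(z)\le2<n$ at every point.
\end{example}

\end{document}
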